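# The Critical Width of a Deep Gated Network: When Does the Neural Path Kernel Describe the Tangent Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep gated network keeps its gates and its weights in two separate networks. Lakshminarayanan and Singh showed that, at random initialisation and infinite width, the neural tangent kernel (NTK) of the weights is a constant multiple of the neural path kernel (NPK) of the gates. Their estimate is entrywise. For $n$ examples and depth $d$, it controls the spectrum of a well-conditioned kernel only when the width $w$ exceeds $n^2d$.

We prove a non-asymptotic version of their theorem in the positive semidefinite order, for arbitrary fixed gates and sub-Gaussian weights, together with a converse. The gates determine an explicit *critical width*. For inputs with non-negative inner products, a constant fraction of active gates and $w\ge d^3$, this width is necessary and sufficient, up to logarithms, for the two kernels to agree in operator norm. For gates that separate the examples in every layer, we determine the error up to logarithms at all depths from order $\log n$ to nearly $w$. It is
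$$\sqrt{\frac dw}+\frac1d\sqrt{\frac nw}+\frac n{dw}.$$
The kernels then agree in the window $n/w\ll d\ll w$, which allows widths as small as about $\sqrt n$.

## 1 Introduction

We study fully connected deep gated networks (DGNs), introduced in [1]. A feature network assigns gate values to each input. A value network multiplies its own pre-activations by those gates and produces the output. The NPK depends on the inputs and gates alone, so whenever it describes the NTK, the gates determine the linearised learning problem. We ask how wide the network must be for this to happen.

| | |
|---|---|
| Goal | *To find the width at which the NPK describes the spectrum of the NTK.* |
| Claim I (Section 3) | *This width can be read off from the gates.* |
| Claim II (Section 4) | *When the gates separate the examples, depth first lowers this width and then raises it.* |

**Notation:** We write $[n]=\{1,\dots,n\}$, $\odot$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The relation $\pm A\preceq B$ means that $B-A$ and $B+A$ are positive semidefinite. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the parameter $\kappa$ of Assumption 2.1.

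### 1.1 Background: Neural Tangent Kernel and Neural Path Kernel

The NTK [4] of the value network, $K^{\mathrm v}$, is the Gram matrix of the gradients of the $n$ outputs with respect to the value weights. For $0/1$ gates, the entry $H_{\rm FNPF}(s,s')$ of the NPK is $\langle x_s,x_{s'}\rangle$ times the number of paths from a given input node that are active for both examples.

**Prior work.** Theorem 5.1 of [1] takes value weights that are i.i.d. uniform on $\{-\sigma,\sigma\}$ and independent of the gates, with $\sigma=\sigma'/\sqrt w$. It states that, as $w\to\infty$,
$$K^{\mathrm v}\to K^{(d)}_{\rm FNPF}:=d\,\sigma^{2(d-1)}H_{\rm FNPF}.$$
The proof bounds the variance of each entry by $Cd_{\rm in}^2d^3/w$. Summing over entries gives a spectral guarantee for a well-conditioned NPK when $w\gg n^2d$. Appendix D of [1] also argues, informally and through experiments, that depth helps a memorisation network up to a point and hurts beyond it.

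**Open Question:** Convergence rates and generalisation bounds [5] involve the eigenvalues and the inverse of the NTK, and networks are often narrower than the sample size. For which $n,d,w$, and for which gates, does the NPK describe the NTK as a matrix?

### 1.2 Our Contributions

- Theorem 3.1 compares the two kernels in the positive semidefinite order, with explicit constants. For a well-conditioned NPK and a constant fraction of active gates, it lowers the sufficient width from $n^2d$ to at most $nd$, up to logarithms, and often to much less.
- Theorem 3.2 is a lower bound that applies to each gating pattern individually. Together, the two theorems identify the critical width (Corollary 3.3).
- For separating gates, Corollary 4.1 gives the error up to logarithms, and the critical width is of order $d+n/d$. Theorem 4.2 shows that a lower bound on the smallest eigenvalue can survive below the critical width.

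All proofs are in the Appendix.

## 2 Kernels of Windows of Layers: Encoding the Critical Width

### 2.1 Gates, Weights and Normalised Kernels

Let $d\ge2$. Fix non-zero inputs $x_s\in\mathbb R^{d_{\rm in}}$ and non-zero gate vectors $G_{l,s}\in[0,1]^w$, for $s\in[n]$ and $l\in[d-1]$. An example with a zero input or a zero gate vector gives a zero row in both kernels and can be discarded. The gates may be hard or soft, random or learnt, and we condition on them.

The value network has weights $\sigma W_1,\dots,\sigma W_d$ and output
$$\hat y(x_s)=\sigma^d\,W_d\operatorname{diag}(G_{d-1,s})W_{d-1}\cdots\operatorname{diag}(G_{1,s})W_1x_s .$$

**Assumption 2.1.** The entries $\omega$ of $W_1,\dots,W_d$ are independent of each other and of the gates. They satisfy $\mathbb E\omega=0$, $\mathbb E\omega^2=1$ and $\mathbb Ee^{t\omega}\le e^{\kappa^2t^2/2}$ for all real $t$.

This assumption is in force throughout. Necessarily $\kappa\ge1$, and symmetric Bernoulli and Gaussian weights have $\kappa=1$.

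**Definition 2.1.** Put $g_{0,s}=x_s/\|x_s\|$, $g_{l,s}=G_{l,s}/\|G_{l,s}\|$ for $l\in[d-1]$, and $g_{d,s}=1$.

(i) The kernel of layer $l$ is $\Gamma_l(s,s')=\langle g_{l,s},g_{l,s'}\rangle$. The kernel of a *window* is $\Gamma_{a:b}=\Gamma_a\odot\cdots\odot\Gamma_b$. An empty window has kernel $\mathbf 1\mathbf 1^\top$. We write $H=\Gamma_{0:d}$.

(ii) The *active width* is $k=\min_{s\in[n],\,l\in[d-1]}\|g_{l,s}\|_\infty^{-2}\le w$.

(iii) The forward and backward signals are $z_{0,s}=g_{0,s}$, $b_{d,s}=g_{d,s}$ and, for $l\in[d-1]$,
$$z_{l,s}=g_{l,s}\odot W_lz_{l-1,s},\qquad b_{l,s}=g_{l,s}\odot W_{l+1}^\top b_{l+1,s}.$$
Their $n\times n$ Gram matrices are $F_l$ and $B_l$. We set $K_j=F_{j-1}\odot B_j$ and $K=\sum_{j=1}^dK_j$.

**Remark:** For $0/1$ gates, $k$ is the smallest number of gates that any example switches on in any layer.

Let $\mathbb E_m$ denote expectation given $W_1,\dots,W_m$.

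**Proposition 2.1.** Let $D$ be diagonal with $D(s,s)=\sigma^{d-1}\|x_s\|\prod_l\|G_{l,s}\|$. Then
$$K^{\mathrm v}=DKD,\qquad K^{(d)}_{\rm FNPF}=D\,(dH)\,D.$$
Moreover, $\mathbb E_{l-1}F_l=F_{l-1}\odot\Gamma_l$, and $\mathbb E_mK_j=F_m\odot\Gamma_{m+1:d}$ for $0\le m<j$. In particular, $\mathbb EK=dH$.

The product form of the NPK used here is from [1, 2]. By the proposition, it suffices to compare $K/d$ with $H$.

### 2.2 The Critical Width

We use the Schur product theorem throughout: if $A\preceq A'$ and $Q\succeq0$, then $A\odot Q\preceq A'\odot Q$. It implies $\|A\odot\Gamma_l\|\le\|A\|$ for $A\succeq0$. Thus enlarging a window cannot increase its norm, and $1\le\|H\|\le\|\Gamma_{a:b}\|\le n$.

**Definition 2.2.** For $j\in[d]$, let
$$\Omega_j=\sum_{l=1}^{j-1}\|\Gamma_{l+1:d}\|+\sum_{r=j}^{d-1}\|\Gamma_{0:r-1}\|,\qquad \Omega'_j=\sum_{l=1}^{j-1}\sum_{r=j}^{d-1}\|\Gamma_{l+1:r-1}\|.$$
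Let $\Omega$ and $\Omega'$ be their averages over $j$. The *critical width* is
$$w_*=\frac{\Omega}{\|H\|}=\frac1{d\|H\|}\sum_{l=1}^{d-1}\Big((d-l)\,\|\Gamma_{l+1:d}\|+l\,\|\Gamma_{0:l-1}\|\Big).$$

**Remark:** A window has small norm when its gates tell the examples apart. Forward noise created in layer $l$ enters $d-l$ of the matrices $K_j$ and is damped by the later gates. Backward noise enters the other $l$ and is damped by the earlier gates. Since $\|\Gamma_d\|=n$,
$$\max\Big\{d-1,\frac n{d\|H\|}\Big\}\le w_*\le\frac{nd}{\|H\|},\qquad \Omega'\le nd^2\le d^3\Omega. \tag{1}$$

## 3 Fixed Gates at Finite Width: Role of the Critical Width

**Theorem 3.1.** Let $\delta\in(0,1)$ and
$$\eta=\frac{128\,\kappa^4\log_2(2n)\log(6nd^2/\delta)}{k}.$$
Suppose $\eta d\le1/4$, and fix $\varepsilon_1,\dots,\varepsilon_d\in(0,1]$. With probability at least $1-\delta$,
$$\pm(K_j-H)\preceq\varepsilon_jH+\frac6{\varepsilon_j}\big(\eta\Omega_j+\eta^2\Omega_j'\big)I\qquad\text{for all }j\in[d].$$
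In particular, taking every $\varepsilon_j$ equal to $\varepsilon$,
$$\pm\Big(\frac Kd-H\Big)\preceq\varepsilon H+\frac6\varepsilon\big(\eta\Omega+\eta^2\Omega'\big)I .$$

- **Every eigenvalue is controlled.** If $6(\eta\Omega+\eta^2\Omega')\le\varepsilon^2\lambda_{\min}(H)$, conjugating by $D$ gives
$$(1-2\varepsilon)K^{(d)}_{\rm FNPF}\preceq K^{\mathrm v}\preceq(1+2\varepsilon)K^{(d)}_{\rm FNPF}.$$
For small $\varepsilon$, the NPK then gives the rates of the linearised dynamics, and the complexity $y^\top(K^{\mathrm v})^{-1}y$ of every label vector $y$, within a factor $1+O(\varepsilon)$. By (1), an active width of $nd/(\varepsilon^2\lambda_{\min}(H))$ always suffices, up to constants and logarithms.

- **The theorem of [1] follows.** Fix the inputs and the depth, and take $\sigma=\sigma'/\sqrt w$, so that $D$ is bounded. Apply Theorem 3.1 to the examples with $\|G_{l,s}\|^2\ge\sqrt w$ in every layer, for which $k\ge\sqrt w$. The other examples have $D(s,s)=O(w^{-1/4})$. Their rows vanish in probability because $\mathbb E|K(s,s')|\le d$.

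For the converse we use the relative root-mean-square error
$$\mathrm{err}=\frac{\big(\mathbb E\|K/d-H\|^2\big)^{1/2}}{\|H\|}.$$

**Theorem 3.2.** Let $d\ge3$, $k\ge Cd$, and $\langle x_s,x_{s'}\rangle\ge0$ for all $s,s'$. Then
$$\mathrm{err}\ge\frac{c\,w_*}{w\log d}. \tag{2}$$
Moreover, for every $2\le m\le d-1$,
$$\mathbb E\|K-dH\|_F^2\ge\frac{(d-m)^2}{4w}\sum_{l=2}^m\|\Gamma_{l+1:d}\|_F^2. \tag{3}$$

- **The condition on the inputs** holds for non-negative data such as pixel intensities, and for the constant inputs used in [1, 2].
- **The entrywise order in [1] is exact.** With $n=1$ and $m=\lceil d/2\rceil$, (3) gives $\operatorname{Var}K(s,s)\ge cd^3/w$.

The corollaries use the following standing conditions, with $\mu>0$ fixed and $C$ depending on $\kappa,\mu$:
$$d\ge3,\qquad \langle x_s,x_{s'}\rangle\ge0,\qquad k\ge\mu w,\qquad w\ge Cd\log^2(nw). \tag{4}$$
The symbol $\lesssim$ hides a fixed power of $\log(nw)$ and a constant depending on $\kappa,\mu$ (and on $\rho$ in Section 4). We write $\approx$ when it holds in both directions.

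**Corollary 3.3.** Assume (4). If $w\ge d^3$, or more generally if $\Omega'\le w\Omega$, then
$$\frac{w_*}w\ \lesssim\ \mathrm{err}\ \lesssim\ \sqrt{\frac{w_*}w}+\frac{w_*}w .$$

Up to logarithms, the error is therefore small if and only if $w\gg w_*$. Neither randomness of the data nor any lower bound on the eigenvalues of $H$ is needed. This establishes Claim I.

## 4 Separating Gates: Role of Depth

Call the gates *$\rho$-separating*, for $\rho\in(0,1)$, if $\Gamma_l(s,s')\le\rho$ for all $s\ne s'$ and $l\in[d-1]$. The memorisation network of [1, Appendix D] has i.i.d. Bernoulli$(p)$ gates. By Hoeffding's inequality, it is $\frac{1+p}2$-separating and has $k\ge pw/2$ with high probability once $w\gg\log(nd)$.

**Corollary 4.1.** Assume (4).

(i) If the gates are $\rho$-separating and $n\rho^{d-1}\le\frac12$, then $\frac12I\preceq H\preceq\frac32I$, $w_*\approx d+n/d$, and
$$\mathrm{err}\approx\sqrt{\frac dw}+\frac1d\sqrt{\frac nw}+\frac n{dw}.$$

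(ii) If all gates equal $1$ and the inputs are orthonormal, then $H=I$ and
$$\mathrm{err}\approx\sqrt{\frac{nd}w}+\frac{nd}w .$$

- **There is an optimal depth.** In (i), and up to logarithms, the kernels agree exactly when $n/w\ll d\ll w$. For $w\le n\ll w^2$, the error is smallest at $d\approx(n^2/w)^{1/3}$, where it is $\approx(n/w^2)^{1/3}$. This establishes Claim II.
- **The NPK does not determine the critical width.** Both cases have $H$ comparable to $I$, yet their critical widths are $d+n/d$ and $nd$. Case (ii) also shows that the general sufficient width $nd$ cannot be lowered.

At small depth, a well-conditioned NPK has critical width nearly linear in $n$, by (1). A one-sided bound needs much less. The next theorem assumes neither (4) nor separation.

**Theorem 4.2.** Let $\gamma\in(0,1]$ and $\delta\in(0,1)$. Let $J$ be the set of $j\in[d]$ with $\Gamma_{0:j-1}\succeq\gamma I$ and $\Gamma_{j:d}\succeq\gamma I$. If
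$$k\ge C\gamma^{-2}\,d\sqrt n\,\log(2n)\log(2nd/\delta),$$
then $\lambda_{\min}(K)\ge\gamma^2|J|/16$ with probability at least $1-\delta$.

**Remark:** For separating gates and $\gamma=\frac12$, the set $J$ contains all but $O(\log n)$ layers. When $d_{\rm in}\le w$, the rank of $K$ is at most $dw^2$. So at logarithmic depth the order $\sqrt n$ is optimal up to logarithms.

## 5 Related Work

**Gated networks.** The closest work is [1]. Its infinite-width identity was extended to convolutions and skip connections in [2]. Fiat, Malach and Shalev-Shwartz [3] bound the smallest eigenvalue for one hidden layer with random gates. Du and Hu [14] analyse deep linear networks, where all gates equal $1$, at widths nearly linear in the depth.

**Entrywise NTK bounds.** Hanin and Nica [6] showed that $d/w$ governs the fluctuations of a diagonal entry for ReLU networks. High-probability entrywise bounds appear in [7, 8, 9]. Converting such a bound to operator norm costs a factor $n$.

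**Spectral NTK bounds.** Montanari and Zhong [10] prove a two-sided relative bound for one hidden layer and spherical data. Fan and Wang [11] find the limiting spectrum at fixed depth with $n$ proportional to $w$. The smallest eigenvalue for deep networks is bounded in [12] using a layer of width about $n$. Bombari, Amani and Mondelli [13] reach width about $\sqrt n$ for smooth activations and i.i.d. concentrated data, with constants depending on the depth. Theorem 4.2 is a counterpart of their result for deterministic data and gates, with explicit dependence on depth.

The networks in [6–13] have activations tied to their weights, so those results and ours do not imply each other. We know of no earlier two-sided relative approximation of a well-conditioned deep NTK with $w\ll n$, nor of a matching lower bound for individual gating patterns.

**Techniques.** Our upper bound uses Tropp's method based on Lieb's theorem [15]. Iterating a trace exponential while adjusting its parameter also occurs in [16]. Our parameter maps compose in the same way as those of a linear-fractional branching process. The forward recursion is a relative of the tensor sketches in [17, 18]. Our lower bound starts from a four-path expansion of the kind used in [1, 6].

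## 6 Conclusion

The width at which the NPK describes the NTK is governed by the kernels of windows of layers. For separating gates it is of order $d+n/d$, in place of the $n^2d$ supplied by the entrywise theory.

Our results concern the value network at initialisation, with weights independent of the gates. They do not cover the motion of the kernel during training, or standard ReLU networks. For general gates with $w<d^3$, we do not know whether the term $\Omega'$ in Theorem 3.1 is sharp.

# Appendix

## A Preliminaries

**Proof of Proposition 2.1.** The gradient of $\hat y(x_s)$ with respect to $\sigma W_j$ is $D(s,s)\,b_{j,s}z_{j-1,s}^\top$, which gives $K^{\mathrm v}=DKD$. Summing over paths one layer at a time gives $H_{\rm FNPF}(s,s')=\langle x_s,x_{s'}\rangle\prod_l\langle G_{l,s},G_{l,s'}\rangle$, which is the second identity.

The rows of $W_l$ have identity covariance, so $\mathbb E_{l-1}F_l=F_{l-1}\odot\Gamma_l$. In the same way $\mathbb EB_j=\Gamma_{j:d}$. The formula for $\mathbb E_mK_j$ follows because $B_j$ depends only on $W_{j+1},\dots,W_d$. ∎

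**Reversal.** In the proofs of Theorems 3.1 and 3.2 we allow the $g_{d,s}$ to be unit vectors of any dimension, with $W_d$ of matching size. The substitution $g_{l,s}\to g_{d-l,s}$, $W_l\to W_{d+1-l}^\top$ then preserves the setting. It exchanges $F_l$ with $B_{d-l}$ and leaves $K$ and $H$ unchanged. Every forward statement thus has a backward version.

**Standard facts.** Let $\omega$ be a vector with entries as in Assumption 2.1. A linear form $\xi=\langle\omega,a\rangle$ is sub-Gaussian with variance proxy $\kappa^2\|a\|^2$. Hence, for $a\ne0$,
$$\mathbb E\exp\frac{\xi^2}{4\kappa^2\|a\|^2}\le\sqrt2,\qquad \mathbb E\xi^4\le16\kappa^4(\mathbb E\xi^2)^2,\qquad \mathbb E\xi^8\le C\|a\|^8. \tag{5}$$
We use [15, Corollary 3.3]: for a fixed symmetric matrix $A$ and a random symmetric matrix $Y$,
$$\mathbb E\operatorname{tr}\exp(A+Y)\le\operatorname{tr}\exp\big(A+\log\mathbb Ee^Y\big). \tag{6}$$
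We also use that $\operatorname{tr}\exp$ is monotone for $\preceq$, and that $\log M\preceq M-I$ for $M\succ0$.

**Lemma A.1.** If $k\ge Cd$, every diagonal entry $Z$ of every $F_l$ and $B_l$ has $\mathbb EZ=1$ and $\mathbb EZ^4\le2$. In particular, $\operatorname{Var}Z\le\frac12$.

*Proof.* Given $W_1,\dots,W_{l-1}$, we can write $F_l(s,s)=F_{l-1}(s,s)\sum_ip_iY_i^2$. Here the $p_i=g_{l,s}(i)^2\le1/k$ sum to one, and the $Y_i$ are independent with $\mathbb EY_i^2=1$ and $\mathbb EY_i^8\le C$.

Expand the fourth power of the sum. Quadruples of distinct indices contribute at most $1$ in expectation. The remaining quadruples have total weight at most $6/k$. Thus $\mathbb EF_l(s,s)^4\le(1+C/k)^l\le2$. Reversal gives the claim for $B_l$. ∎

## B Proof of Theorem 3.1

### B.1 One Neuron

**Lemma B.1.** Let $\xi_s=\langle\omega,a_s\rangle$ with $\|a_s\|^2\le v$ for $s\in[n]$, where $v>0$. Let $Q\succeq0$ be non-zero, and put
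$$X=\xi\xi^\top\odot Q,\qquad R=32\kappa^4v\log_2(2n)\|Q\|.$$
Then, for $|\theta|R<1$,
$$\log\mathbb Ee^{\theta X}\preceq\frac{\theta}{1-R\theta}\,\mathbb EX .$$

*Proof.* Let $\zeta=\max_s\xi_s^2$. Since $X=\operatorname{diag}(\xi)Q\operatorname{diag}(\xi)$, we have $X\succeq0$ and $\|X\|\le\zeta\|Q\|$. By (5), $\mathbb E\exp(\zeta/(4\kappa^2v))\le2n$. Put $r=4\kappa^2v\log_2(2n)\|Q\|$, so that $R=8\kappa^2r$. Jensen's inequality gives $\mathbb Ee^{\|X\|/r}\le2$, and hence $\mathbb E\|X\|^p\le p!\,r^p$ for integers $p\ge1$.

For fixed $u$, the quantity $u^\top Xu=\|Q^{1/2}\operatorname{diag}(u)\xi\|^2$ is a sum of squares of linear forms in $\omega$. By (5) and Minkowski's inequality, its $L^2$ norm is at most $4\kappa^2u^\top(\mathbb EX)u$.

For $q\ge2$, use $X^q\preceq\|X\|^{q-1}X$, the Cauchy–Schwarz inequality and $\sqrt{(2q-2)!}\le2^{q-1}(q-1)!$. They give
$$\mathbb EX^q\preceq4\kappa^2(q-1)!\,(2r)^{q-1}\,\mathbb EX\preceq q!\,(R/2)^{q-1}\,\mathbb EX .$$

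For $\theta\ge0$, summing the exponential series yields $\mathbb Ee^{\theta X}\preceq I+\frac\theta{1-R\theta}\mathbb EX$. For $\theta<0$, put $y=-R\theta\in(0,1)$. Then
$$\mathbb Ee^{\theta X}\preceq I+\theta\,\mathbb EX+\tfrac{\theta^2}2\mathbb EX^2\preceq I+\theta\big(1-\tfrac y2\big)\mathbb EX\preceq I+\frac\theta{1+y}\mathbb EX,$$
because $(1-y/2)(1+y)\ge1$. In both cases, finish with $\log M\preceq M-I$. ∎

### B.2 A Chain of Layers

Composing the maps $\theta\mapsto\theta/(1-R\theta)$ adds their parameters $R$. For this reason the costs of the layers add, and no constant factor is lost per layer.

Let $\mathcal A_m$ be the event that $F_l(s,s)\le2$ for all $s$ and all $0\le l\le m$. The events $\mathcal A_{-1}$ and $\mathcal A_0$ always hold.

**Lemma B.2.** Let $t>0$ and $\eta=128\kappa^4\log_2(2n)\,t/k$. Fix $Q\succeq0$, an accuracy $\varepsilon\in(0,1]$, and $0\le m\le d-1$. The probability that $\mathcal A_{m-1}$ holds and
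$$\pm(F_m-\Gamma_{0:m})\odot Q\preceq\varepsilon\,\Gamma_{0:m}\odot Q+\frac\eta\varepsilon\sum_{l=1}^m\|\Gamma_{l+1:m}\odot Q\|\,I \tag{7}$$
fails is at most $2ne^{-t}$.

*Proof.* We may assume $m\ge1$ and $Q\ne0$. Put
$$Q_l=\Gamma_{l+1:m}\odot Q,\qquad M_l=F_l\odot Q_l,\qquad R_l=\frac{64\kappa^4\log_2(2n)\|Q_l\|}k,\qquad R=\sum_{l=1}^mR_l.$$

Condition on $W_1,\dots,W_{l-1}$, and let $\omega_i$ be row $i$ of $W_l$. Then $M_l=\sum_i\xi_i\xi_i^\top\odot Q_l$, where $\xi_i(s)=\langle\omega_i,\,g_{l,s}(i)z_{l-1,s}\rangle$. The summands are independent, and their means add up to $M_{l-1}$. On $\mathcal A_{l-1}$, Lemma B.1 applies to each summand with $v=2/k$. Using (6) once per row gives, on $\mathcal A_{l-1}$,
$$\mathbb E_{l-1}\operatorname{tr}\exp(A+\theta M_l)\le\operatorname{tr}\exp\Big(A+\frac\theta{1-R_l\theta}M_{l-1}\Big) \tag{8}$$
for every fixed symmetric $A$ and $|\theta|R_l<1$.

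Take $\theta_m=\pm\varepsilon/(2R)$ and define $1/\theta_{l-1}=1/\theta_l-R_l$. For $l\ge1$ we have $|1/\theta_l|\ge2R-(R-R_l)>R_l$, so (8) applies with $\theta=\theta_l$. Iterate it with $A=-\theta_0M_0$, using $\mathcal A_{l-1}\subseteq\mathcal A_{l-2}$. The result is
$$\mathbb E\big[1_{\mathcal A_{m-1}}\operatorname{tr}\exp(\theta_mM_m-\theta_0M_0)\big]\le n.$$

By Markov's inequality, $\theta_mM_m-\theta_0M_0\preceq tI$ for both choices of sign, outside a subset of $\mathcal A_{m-1}$ of probability at most $2ne^{-t}$. Now divide by $|\theta_m|$. Since $\theta_0/\theta_m=(1\mp\varepsilon/2)^{-1}\in[1-\varepsilon,1+\varepsilon]$ and $t/|\theta_m|=\frac\eta\varepsilon\sum_l\|Q_l\|$, we obtain (7). ∎

By reversal, the same statement holds for
$$\pm(B_j-\Gamma_{j:d})\odot Q\preceq\varepsilon\,\Gamma_{j:d}\odot Q+\frac\eta\varepsilon\sum_{r=j}^{d-1}\|\Gamma_{j:r-1}\odot Q\|\,I, \tag{9}$$
on the event that the diagonal entries of $B_{j+1},\dots,B_d$ are at most $2$.

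**Lemma B.3.** Let $\mathcal A$ be the event that all diagonal entries of all $F_l$ and $B_l$ are at most $2$. With $t,\eta$ as in Lemma B.2 and $\eta d\le1/4$, we have $\mathbb P(\mathcal A^c)\le4(d-1)ne^{-t}$.

*Proof.* With $Q=I$ and $\varepsilon=\frac12$, (7) gives $F_m(s,s)\le\frac32+2\eta d\le2$. Hence $\mathbb P(\mathcal A_{m-1}\setminus\mathcal A_m)\le2ne^{-t}$. Sum over $m$ and use reversal. ∎

### B.3 Joining the Forward and Backward Chains

Take $t=\log(6nd^2/\delta)$ and work on $\mathcal A$. Fix $j$, and write $\varepsilon=\varepsilon_j$ and $N=\Gamma_{0:j-1}\odot B_j$. Let $S_{\rm f}$ and $S_{\rm b}$ be the first and second sums in the definition of $\Omega_j$.

First, (9) with $Q=\Gamma_{0:j-1}$ and accuracy $\varepsilon/3$ gives
$$\pm(N-H)\preceq\frac\varepsilon3H+\frac{3\eta}\varepsilon S_{\rm b}I. \tag{10}$$

Second, for each $1\le l<j$, apply (9) with $Q=\Gamma_{l+1:j-1}$ and accuracy $1$. Taking norms and summing over $l$ gives
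$$\sum_{l=1}^{j-1}\|\Gamma_{l+1:j-1}\odot B_j\|\le2S_{\rm f}+\eta\Omega'_j .$$

Third, $B_j$ is independent of $W_1,\dots,W_{j-1}$. We may therefore condition on it and apply (7) with $m=j-1$, $Q=B_j$ and accuracy $\varepsilon/3$. Combined with the preceding bound, this gives
$$\pm(K_j-N)\preceq\frac\varepsilon3N+\frac{3\eta}\varepsilon\big(2S_{\rm f}+\eta\Omega'_j\big)I. \tag{11}$$

By (10), $\frac\varepsilon3N\preceq\frac{4\varepsilon}9H+\eta S_{\rm b}I$. Adding (10) and (11) yields
$$\pm(K_j-H)\preceq\varepsilon H+\frac1\varepsilon\big(4\eta S_{\rm b}+6\eta S_{\rm f}+3\eta^2\Omega'_j\big)I,$$
which implies the claim for $K_j$.

Including Lemma B.3, we have excluded $2(d-1)+\sum_{j=1}^d(j+1)\le3d^2$ events, each of probability at most $2ne^{-t}$. Their total probability is at most $\delta$. Averaging over $j$ gives the statement for $K/d$. ∎

## C Proof of Theorem 3.2

All $\Gamma_l$, including $\Gamma_0$ and $\Gamma_d$, now have non-negative entries. Reversal preserves this property.

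### C.1 Calculation of Covariances

**Lemma C.1.** For $m\in[d-1]$ and all $s,s'$,
$$\operatorname{Cov}\big(K(s,s'),F_m(s,s')\big)\ge(d-m)\,\Gamma_{m+1:d}(s,s')\operatorname{Var}F_m(s,s').$$

*Proof.* By Proposition 2.1, each $K_j$ with $j>m$ contributes exactly $\Gamma_{m+1:d}(s,s')\operatorname{Var}F_m(s,s')$. It remains to show that the other $K_j$ contribute non-negatively.

Attach a family of pairs $(\xi_e,\xi'_e)$ to each weight layer:

- In layer $1$, they are the corresponding coordinates of $W_1g_{0,s}$ and $W_1g_{0,s'}$.
- In layer $d$, they are the corresponding coordinates of $W_d^\top g_{d,s}$ and $W_d^\top g_{d,s'}$.
- In any other layer $l$, $\xi_e=\xi'_e$ runs over the entries of $W_l$.

The pairs are independent and centred, and $\mathbb E\xi_e\xi'_e\ge0$. Expand $K_j(s,s')$ and $F_m(s,s')$ over pairs of paths. Each is a combination, with non-negative coefficients, of products $\prod_lY_l$. Here $Y_l$ is either $1$ or of the form $\xi_e\xi'_{e'}$ with $e,e'$ in layer $l$.

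Since the layers are independent, it suffices to show that $\mathbb EY\tilde Y\ge\mathbb EY\,\mathbb E\tilde Y\ge0$ for two such factors from one layer. This is clear if either factor is $1$. Otherwise let $Y=\xi_e\xi'_{e'}$ and $\tilde Y=\xi_f\xi'_{f'}$.

- If some index occurs exactly once among $e,e',f,f'$, both sides vanish.
- If $e=e'\ne f=f'$, the two sides are equal.
- If two distinct indices occur twice each and $e\ne e'$, the left side is a product of non-negative second moments and the right side is zero.
- If all four indices coincide, then $Y=\tilde Y$ and $\mathbb EY^2\ge(\mathbb EY)^2$. ∎

**Lemma C.2.** Let $\chi_l(s,s')=\sum_ig_{l,s}(i)^2g_{l,s'}(i)^2$ for $l\in[d-1]$. Then $\chi_l\succeq\frac1w\mathbf 1\mathbf 1^\top$, and for $2\le m\le d-1$,
$$\operatorname{Var}F_m(s,s')\ge\frac14\sum_{l=2}^m\Gamma_{l+1:m}(s,s')^2\,\chi_l(s,s').$$

*Proof.* By Cauchy–Schwarz, $u^\top\chi_lu=\sum_i\big(\sum_su_sg_{l,s}(i)^2\big)^2\ge\frac1w\big(\sum_su_s\big)^2$.

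The sequence $F_l(s,s')\Gamma_{l+1:m}(s,s')$, $0\le l\le m$, is a martingale. It therefore suffices to show that, for $l\ge2$, the variance of $F_l(s,s')$ given $W_1,\dots,W_{l-1}$ has mean at least $\chi_l(s,s')/4$.

Write $z=z_{l-1,s}$ and $z'=z_{l-1,s'}$. For a row $\omega$ of $W_l$, the products $\omega_a\omega_b$ with $a<b$ are orthonormal, and they are orthogonal to $1$ and to every $\omega_c^2$. The conditional variance of $\langle\omega,z\rangle\langle\omega,z'\rangle$ is thus at least
$$V=\sum_{a<b}(z_az'_b+z_bz'_a)^2=\sum_{a\ne b}\big(z_a^2z_b'^2+z_az_a'z_bz_b'\big).$$
The rows are independent, so the conditional variance of $F_l(s,s')$ is at least $\chi_l(s,s')V$.

Given $W_1,\dots,W_{l-2}$, the pairs $(z_a,z'_a)$ are independent. Each term $z_az_a'z_bz_b'$ has conditional mean equal to a non-negative multiple of $F_{l-2}(s,s')^2$. Hence
$$\mathbb E_{l-2}V\ge\big(1-\chi_{l-1}(s,s')\big)F_{l-2}(s,s)F_{l-2}(s',s').$$
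Here $\chi_{l-1}(s,s')\le1/k\le\frac12$. By Lemma A.1 and Cauchy–Schwarz, $\mathbb E[F_{l-2}(s,s)F_{l-2}(s',s')]\ge\frac12$. Thus $\mathbb EV\ge\frac14$. ∎

### C.2 Proof of (3)

Lemma C.1 and Cauchy–Schwarz give
$$\operatorname{Var}K(s,s')\ge(d-m)^2\,\Gamma_{m+1:d}(s,s')^2\operatorname{Var}F_m(s,s').$$
Summing over $s,s'$ and using Lemma C.2,
$$\mathbb E\|K-dH\|_F^2\ge\frac{(d-m)^2}4\sum_{l=2}^m\mathbf 1^\top\big(\Gamma_{l+1:d}\odot\Gamma_{l+1:d}\odot\chi_l\big)\mathbf 1 .$$
By the Schur product theorem, we may replace $\chi_l$ by $\frac1w\mathbf 1\mathbf 1^\top$. This gives (3). ∎

### C.3 Proof of (2)

Let $\mathcal E=(\mathbb E\|K-dH\|^2)^{1/2}$, and let $u$ be a unit vector with non-negative entries. We test $K-dH$ against the random matrix $T=\operatorname{diag}(u)F_m\operatorname{diag}(u)\succeq0$. By Lemma A.1, $\operatorname{tr}T$ has $L^2$ norm at most $2$. Therefore
$$2\mathcal E\ge\mathbb E\operatorname{tr}\big((K-dH)T\big)=\sum_{s,s'}u_su_{s'}\operatorname{Cov}\big(K(s,s'),F_m(s,s')\big).$$
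Apply Lemmas C.1 and C.2 entrywise, and then replace $\chi_l$ as above. For $2\le m\le d-1$, we get
$$2\mathcal E\ge\frac{d-m}{4w}\sum_{l=2}^mu^\top P_{l,m}u,\qquad P_{l,m}=\Gamma_{m+1:d}\odot\Gamma_{l+1:m}\odot\Gamma_{l+1:m}. \tag{12}$$

Fix $2\le p\le d-1$. Put $h=\lceil(d-p)/2\rceil$ and $\mathcal L=\{p,\dots,p+h-1\}$. We claim that, for all $s,s'$,
$$\sum_{l,m\in\mathcal L,\ l\le m}P_{l,m}(s,s')\ge\frac{h^2}8\,\Gamma_{p+1:d}(s,s'). \tag{13}$$

To see this, let $q_l=\Gamma_{l+1:d}(s,s')$, which is non-decreasing in $l$. We may assume $q_p>0$, and then $P_{l,m}(s,s')=q_l^2/q_m$. Partition $\mathcal L$ into the sets $\mathcal L_i=\{l\in\mathcal L:2^iq_p\le q_l<2^{i+1}q_p\}$, $i\ge0$. Each $\mathcal L_i$ contains at least $|\mathcal L_i|^2/2$ pairs $l\le m$, and each such pair contributes at least $2^{i-1}q_p$. By Cauchy–Schwarz, the left side of (13) is at least
$$\frac{q_p}4\sum_i2^i|\mathcal L_i|^2\ge\frac{q_p}4\cdot\frac{h^2}{\sum_i2^{-i}}=\frac{h^2q_p}8 .$$

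By the Perron–Frobenius theorem, we can take $u$ to be a top eigenvector of $\Gamma_{p+1:d}$. Sum (12) over $m\in\mathcal L$, where $d-m\ge(d-p)/2$, and use (13). This gives $2h\mathcal E\ge\frac{d-p}{8w}\cdot\frac{h^2}8\|\Gamma_{p+1:d}\|$, and hence
$$(d-p)\,\|\Gamma_{p+1:d}\|\le\frac{256\,w\mathcal E}{d-p}\qquad(2\le p\le d-1).$$

For $p=1$, we use $(d-1)\|\Gamma_{2:d}\|\le2(d-2)\|\Gamma_{3:d}\|$, which holds since $d\ge3$. Summing the harmonic series gives
$$\sum_{p=1}^{d-1}(d-p)\|\Gamma_{p+1:d}\|\le Cw\mathcal E\log d.$$
Reversal gives the same bound for $\sum_pp\,\|\Gamma_{0:p-1}\|$. Thus $d\,\Omega\le Cw\mathcal E\log d$. Since $\mathrm{err}=\mathcal E/(d\|H\|)$, this is (2). ∎

## D Applying Theorems 3.1 and 3.2

Assume (4), and take $\delta=(nw)^{-4}$ in Theorem 3.1. Then $1/w\le\eta\lesssim1/w$ and $\eta d\le1/4$. Put
$$\beta_j=\frac{\eta\Omega_j+\eta^2\Omega'_j}{\|H\|},\qquad\varepsilon_j=\min\{1,\sqrt{\beta_j}\}.$$
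With probability at least $1-\delta$, we have $\|K_j-H\|\le7\|H\|(\sqrt{\beta_j}+\beta_j)$ for all $j$.

We always have $\|K/d-H\|\le\operatorname{tr}K/d+n$. By Lemma A.1 and the independence of $F_{j-1}$ and $B_j$, this has $L^4$ norm at most $3n$. The exceptional event therefore adds at most $3n\delta^{1/4}=3/w$ to $\mathrm{err}$. Since $\beta_j\ge\eta\ge1/w$,
$$\mathrm{err}\le\frac{10}d\sum_{j=1}^d\big(\sqrt{\beta_j}+\beta_j\big). \tag{14}$$

**Proof of Corollary 3.3.** By (1), $w\ge d^3$ implies $\Omega'\le w\Omega$. Under the latter condition, the average of the $\beta_j$ is $\lesssim w_*/w$. The upper bound follows from (14) and concavity of the square root. The lower bound is (2). ∎

**Proof of Corollary 4.1.** (i) A window containing $h$ hidden layers has off-diagonal entries in $[0,\rho^h]$. By Gershgorin's theorem, its eigenvalues lie within $n\rho^h$ of $1$. This gives the bounds on $H$, and also
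$$\Omega_j\le d+\frac{n(\rho^{d-j}+\rho^{j-1})}{1-\rho},\qquad\Omega'_j\le d^2+\frac n{(1-\rho)^2}.$$
Together with (1), we obtain $w_*\approx d+n/d$. Substituting in (14) and summing geometric series,
$$\mathrm{err}\lesssim\sqrt{\eta d}+\frac{\sqrt{\eta n}}d+\frac{\eta n}d+\eta\sqrt n+\eta^2n .$$
The last two terms are absorbed by the others, because $\eta\sqrt n\le\eta d+\eta n/d$, $\eta^2n\le\eta n/d$ and $\eta d\le1$. This proves the upper bound.

For the lower bound, (2) supplies the term $n/(dw)$. The other two terms come from (3) and $\|A\|^2\ge\|A\|_F^2/n$. Taking $m=\lceil d/2\rceil$ and using $\|\Gamma_{l+1:d}\|_F^2\ge n$ gives $\sqrt{d/w}$. Taking $m=d-1$ and using $\|\Gamma_d\|_F^2=n^2$ gives $\frac1d\sqrt{n/w}$.

(ii) Here $\Gamma_{l+1:d}=\mathbf 1\mathbf 1^\top$ for all $l\in[d-1]$. Hence $n(d-1)/2\le\Omega\le nd$ and $\Omega'\le nd^2\le w\Omega$. Corollary 3.3 gives the upper bound and the lower bound $nd/w$. Inequality (3) with $m=\lceil d/2\rceil$ gives the lower bound $\sqrt{nd/w}$. ∎

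## E Proof of Theorem 4.2

We cap the large eigenvalues of $B_j$ before running the forward chain. Use Lemmas B.2 and B.3 with $t=\log(10n^3d/\delta)$, and work on $\mathcal A$. The hypothesis ensures that $\eta d\le c_0\gamma^2/\sqrt n$, where $c_0$ is as small an absolute constant as we wish. Fix $j\in J$ and put
$$B=B_j,\qquad\Gamma=\Gamma_{j:d},\qquad\varepsilon=\frac\gamma{100},\qquad\nu=1+\frac{\eta dn}{\varepsilon^2}.$$

Inequality (9) with $Q=\mathbf 1\mathbf 1^\top$ gives $B\succeq(1-\varepsilon)\Gamma-\varepsilon\nu I$, that is,
$$B+\nu I\succeq(1-\varepsilon)(\Gamma+\nu I).$$

Next apply (9) with accuracy $\sqrt{\eta d}$ and $Q=\mathbf 1_S\mathbf 1_S^\top$, where $\mathbf 1_S$ runs over the indicator vectors of sets of one or two examples. It shows that every entry of $B-\Gamma$ has absolute value at most $4\sqrt{\eta d}\le\varepsilon$. In particular, $\|(B-\Gamma)e_s\|\le4\sqrt{\eta dn}\le4\varepsilon\sqrt\nu$ for each coordinate vector $e_s$.

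Define
$$B'=\nu B(B+\nu I)^{-1}=B-B(B+\nu I)^{-1}B.$$
Then $0\preceq B'\preceq B$ and $\|B'\|\le\nu$. Since $\Gamma\succeq\gamma I$ and $\nu\ge1\ge\gamma$,
$$\|(\Gamma+\nu I)^{-1/2}\Gamma e_s\|^2=1-e_s^\top\nu\Gamma(\Gamma+\nu I)^{-1}e_s\le1-\frac\gamma2.$$
Combining these estimates,
$$B'(s,s)\ge1-\varepsilon-\frac{\big(\sqrt{1-\gamma/2}+4\varepsilon\big)^2}{1-\varepsilon}\ge\frac\gamma2-12\varepsilon\ge\frac\gamma4 .$$

The matrix $B'$ is independent of $W_1,\dots,W_{j-1}$. Condition on it and apply (7) with $m=j-1$, $Q=B'$ and accuracy $\frac12$. Using $\Gamma_{0:j-1}\succeq\gamma I$, we get
$$K_j\succeq F_{j-1}\odot B'\succeq\tfrac12\,\Gamma_{0:j-1}\odot B'-2\eta d\nu I\succeq\Big(\frac{\gamma^2}8-2\eta d\nu\Big)I .$$
For small $c_0$, we have $\eta d\nu\le(c_0+10^4c_0^2)\gamma^2\le\gamma^2/32$. Thus $K_j\succeq\frac{\gamma^2}{16}I$.

Over all $j\in J$, we have excluded at most $2d+d(n^2+2)\le5n^2d$ events, each of probability at most $2ne^{-t}$. Their total probability is at most $\delta$. Summing over $j\in J$, and using $K_j\succeq0$ for the remaining layers, completes the proof. ∎
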